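\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Scale-Free $\delta$-Level Coherent Synchronization over Signed and
Matrix-Weighted Networks:\\ An Exact Rank Condition under Arbitrary Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $\delta$-level coherent synchronization of identical linear
agents whose coupling weights are unknown and may be negative or matrix-valued.
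The agents are either stabilizable, with full-state coupling and matched
disturbances, or detectable, right-invertible and minimum-phase, with output
coupling and disturbances entering anywhere. An arbitrary subset of the agents
runs the protocol, while the others apply bounded inputs. Each participant must
eventually keep its weighted disagreement below $\delta$, under bounded
disturbances of unknown size. We show that this is possible for all subsets if
and only if every principal block of the coupling matrix has the same rank as the
rows containing it. On every directed graph, the condition holds for almost all
weights. One randomly initialized adaptive sampled-data protocol, designed from
the agent model and $\delta$, succeeds with probability one on each network
satisfying it. The protocol exchanges no messages and stops adapting in finite
time. Measurements are assumed exact, and the gains can be very large.
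\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MAS) is the problem of reaching agreement
through relative measurements, and it underlies the control of vehicle formations
and sensor networks \cite{ren}. A protocol is \emph{scale-free} if its design
uses neither the network nor the number of agents \cite{book}.

Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} introduced a scale-free
objective for agents with bounded disturbances of unknown size. In
\emph{$\delta$-level coherent synchronization}, the weighted disagreement of each
agent with its neighbors must eventually stay below a prescribed $\delta$. Their
adaptive protocol needs no connectivity assumption at all. It does need
nonnegative weights, and this raises the question of which property of the
network really makes a scale-free design possible.

Three classes of couplings have received attention:
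\begin{enumerate}
\item Nonnegative scalar weights
\item Signed or matrix weights with a stability or dominance property
\item General weights that are known to the designer
\end{enumerate}

For nonnegative weights, adaptive protocols with ultimately bounded errors are
given in \cite{li}. A prescribed level $\delta$ is reached in \cite{source} for
full-state coupling and matched disturbances. Partial-state coupling and
unmatched disturbances, both left open there, are addressed by Stoorvogel, Saberi
and Nojavanzadeh \cite{sequel}. Their noncollaborative protocol requires
minimum-phase agents of relative degree one and matched disturbances. They treat
right-invertible minimum-phase agents with general disturbances by letting the
agents exchange protocol states.

For signed and matrix weights, conditions such as structural balance,
definiteness or dominance keep the spectrum of the Laplacian in the closed right
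half plane \cite{shi,trinh,niu}. The closest adaptive result is that of Sun,
Rantzer, Li and Robertsson \cite{sun}. They prove that locally adapted gains
stabilize a disturbance-free system whose unknown coupling matrix is an H-matrix,
\emph{i.e.,} generalized diagonally dominant, with positive diagonal.

General weights arise in formation control over directed graphs, where the
coupling matrix can have eigenvalues in both half planes. Stabilizing gains are
then obtained from theorems of Fisher--Fuller type \cite{fisher}, as in
\cite{yu,lin}. Their signs and ratios are computed from the matrix. Universal
controllers \cite{martensson} avoid such knowledge, but they run one search
driven by all outputs.

For the objective of \cite{source}, these techniques have the following
limitations.
\begin{itemize}
\item \textit{Restriction on the weights:} The adaptive designs assume a
structure under which increasing a positive local gain helps. Outside this
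structure, positive gains can fail however they are adapted (Section
\ref{ex-positive}).
\item \textit{Additional information:} General weights are handled through
knowledge of the network. Higher relative degree and unmatched disturbances are
handled through additional communication.
\end{itemize}

This paper removes both limitations for identical agents that either satisfy the
assumptions of \cite{source} or are detectable, right-invertible and
minimum-phase. There are three contributions.
\begin{enumerate}
\item We determine the networks on which $\delta$-level coherence can be
guaranteed to every subset of agents that runs the protocol. They are described
by a rank condition, with no reference to signs or eigenvalues. One scale-free
protocol with random private parameters works, with probability one, on each of
them. On every other network some subset fails even under centralized control.
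\item We show that, on every directed graph, the rank condition holds for all
positive weights and for almost all real or matrix weights.
\item The protocol is noncollaborative. For right-invertible minimum-phase agents
it allows any relative degree and unmatched disturbances. Thus, already for
nonnegative weights, the exchange of protocol states in \cite{sequel} is not
needed for solvability.
\end{enumerate}

The design combines several known ideas. Dead-zone adaptation comes from
$\lambda$-tracking \cite{ilchmann} and \cite{source}, and raising a gain in steps
is used in \cite{miller}. Periodic gains are a classical way to cope with an
uncertain loop gain \cite{kpt}, and steps of alternating sign are used for
min-max problems in \cite{shugart}. Giving each loop its own time scale goes back
to \cite{fisher}, and is used for learning in games in \cite{leslie}. Shaped
holds are from \cite{kabamba}. Sorting the agents by gain and eliminating them
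through Schur complements follows \cite[Lemma 3]{source}. Here we show that
agents can build a working hierarchy of time scales by themselves, in an order
that nobody controls, and that this process terminates under persistent
disturbances.

Note that these results concern solvability with exact measurements. We give no
useful bound on the gains or the transients; see Remark \ref{rem-limits}.

\subsection*{Preliminaries on graph theory}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $|\cdot|$ for
the maximum norm, $\otimes$ for the Kronecker product, and $\im M$ for the image
of $M$. Differential equations hold almost everywhere.

Let $\mathcal G$ be a directed graph on $\{1,\ldots,N\}$ without self-loops, and
let $q\geq1$. Each edge from $j$ to $i$ carries an arbitrary weight
$W_{ij}\in\R^{q\times q}$, and $W_{ij}=0$ if there is no such edge. The
\emph{Laplacian} has blocks $L_{ii}=\sum_jW_{ij}$ and $L_{ij}=-W_{ij}$ for
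$j\neq i$. A \emph{basic bi-component} is a strongly connected component that no
edge enters from outside. Every node can be reached from a basic bi-component,
and $\mathcal G$ has a directed spanning tree exactly when there is only one.

For a matrix $L$ with $N\times N$ blocks and $S\subset\{1,\ldots,N\}$, the block
rows indexed by $S$ form $L_{S*}$, the block columns form $L_{*S}$, and their
intersection is $L_{SS}$. The same notation is used for sets of scalar indices.
A square matrix $M$ has the \emph{pivot property} if $M_{JJ}$ is invertible for
every set $J$ of scalar indices such that the rows of $M_{J*}$ are linearly
independent. An empty determinant equals one.

\section{Problem formulation}

Each of the $N$ agents consists of $q$ copies of a linear system $(A,B,C,E)$ with
$n$ states, $m$ inputs and $p\geq1$ outputs:
\begin{equation}\label{agent}
\dot x_i=(I_q\otimes A)x_i+(I_q\otimes B)u_i+(I_q\otimes E)w_i,\qquad
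y_i=(I_q\otimes C)x_i .
\end{equation}
The copies can be viewed as the axes of a vehicle moving in $\R^q$. The
disturbances $w_i$ are measurable and bounded, with unknown bound. Agent $i$
measures only
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N(L_{ij}\otimes I_p)y_j ,
\end{equation}
where $L$ is a constant, unknown matrix with blocks $L_{ij}\in\R^{q\times q}$. It
need not be a Laplacian. The setting of \cite{source} is $q=1$, $C=I$ and a
Laplacian with nonnegative weights.

\begin{definition}\label{def-adm}
The matrix $L$ is \textbf{admissible} if
\begin{equation}\label{rank}
\rank L_{SS}=\rank L_{S*}\qquad\text{for every nonempty }S\subset\{1,\ldots,N\}.
\end{equation}
\end{definition}

Equivalently, $L_{SS}$ and $L_{S*}$ have the same image, or the same left kernel.
This is a block version of one half of the row and column inclusion property of
matrix theory \cite{johnson}.

We impose the following condition on the agents.

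\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(a)] $C=I$, $B\neq0$, $(A,B)$ is stabilizable, and $\im E\subset\im B$.
\item[(b)] $(C,A)$ is detectable, and $(A,B,C)$ is right-invertible and
minimum-phase, i.e.,
\begin{equation}\label{rosenbrock}
\rank\begin{pmatrix}sI-A&B\\ C&0\end{pmatrix}=n+p\qquad
\text{whenever }\re s\geq0 .
\end{equation}
The matrix $E$ is arbitrary.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def-coh}
A set $S$ of agents achieves $\delta$-level coherence along a trajectory if there
is a $T$ such that $\|\zeta_i(t)\|\leq\delta$ for all $t\geq T$ and $i\in S$.
\end{definition}

\begin{problem}\label{prob}
Given $(A,B,C)$, $q$ and $\delta>0$, find a causal rule that generates $u_i$ from
$\zeta_i$ alone. It may contain private parameters, chosen without knowledge of
$L$, $N$ or the disturbances. The rule achieves \textbf{$\delta$-level coherent
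synchronization under arbitrary participation} on $L$ if the following holds.
Let the agents in any set $S$ start the rule at any times $\tau_i\geq0$, with
$u_i=0$ before, and let the other agents apply any bounded measurable inputs.
Then, for all initial states and bounded disturbances, $S$ achieves
$\delta$-level coherence and its inputs are bounded.
\end{problem}

\begin{remark}
Agents outside $S$ represent leaders, or agents whose controller has failed. The
guarantee for all $S$ is implicit in \cite[Theorem 1]{source}: delete the edges
entering these agents and count their inputs as disturbances. It is the property
that the absence of a connectivity assumption provides, so we retain it. In
decentralized control, requirements of this kind are known as integrity
\cite{campo}.
\end{remark}

\section{Protocol design}

The protocol is obtained in four steps.

\begin{tcolorbox}[colback=white]
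\textbf{Step 1. Find $\tilde B$, $F$ and $Q$:} By Lemma \ref{lem-agent} in the
appendix, there are $r\geq1$, matrices $\tilde B\in\R^{n\times r}$,
$F\in\R^{r\times p}$ and polynomial matrices $Q(s)$, $X(s)$ such that
\begin{equation}\label{poly}
BQ(s)=(sI-A)X(s)+\tilde B,\qquad CX(s)=0,\qquad FC\tilde B=I_r ,
\end{equation}
and the projection $\Pi=I-\tilde BFC$ satisfies
\begin{equation}\label{zerodyn}
\Pi A\text{ is Hurwitz on }\im\Pi,\qquad\text{and either }\
\Pi\begin{pmatrix}E&B\end{pmatrix}=0\ \text{ or }\ C\Pi=0 .
\end{equation}

\textbf{Step 2. Choose $d$, $\varphi$ and $\omega$:} Choose $d>0$ with
\begin{equation}\label{dchoice}
\kappa\sqrt{qr}\,d<\delta,\qquad
\kappa=\|C\tilde B\|+\int_0^\infty\|C\exp(\Pi At)\Pi A\tilde B\|\,\mathrm dt .
\end{equation}
Fix a smooth function $\varphi$ with compact support in $(0,1)$, with
$0\leq\varphi\leq2$ and $\int\varphi=1$. Set
$\omega(k)=2\lceil\exp(\exp(k^2))\rceil$ for $k\geq0$.

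\medskip
\textbf{Step 3. Choose private parameters:} Agent $i$ has $qr$ scalar
\emph{channels}, one for each entry of $\sigma_i=(I_q\otimes F)\zeta_i$. It picks
a label $\theta_c\in[0,1)$ for each of its channels $c$, and a matrix
$G_i\in\R^{q\times q}$.

\medskip
\textbf{Step 4. Obtain protocol:} Channel $c$ reads the entry $\sigma_c$ and
produces a signal $v_c$, which is zero before $\tau_i$. It has a \emph{level}
$k_c$, initially $\theta_c$, and we write $\omega_c=\omega(k_c)$. From $\tau_i$
on, time is divided into rounds of length one. The channel divides each round
into $\omega_c^3$ intervals $[s_l,s_l+h_c)$, $l=0,1,\ldots$, of length
$h_c=\omega_c^{-3}$, on which
\begin{equation}\label{protocol}
v_c(t)=(-1)^l\,\omega_c^2\,\varphi\Big(\frac{t-s_l}{h_c}\Big)\,\sigma_c(s_l).
\end{equation}
At the end of the round, $k_c$ is increased by one if $|\sigma_c(t)|>d$ at some
time in that round, and is otherwise unchanged. With $v_i$ the vector of its
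channel signals, agent $i$ applies
\begin{equation}\label{input}
u_i=\big(G_i\otimes Q(\tfrac{\mathrm d}{\mathrm dt})\big)v_i .
\end{equation}
\end{tcolorbox}

Each $v_c$ is smooth, and \eqref{input} differentiates only the known function
$\varphi$. A level grows by at most one per round, so a bounded time interval
contains finitely many samples. The closed loop therefore has a unique solution
on $[0,\infty)$.

To see the purpose of the alternating sign, consider $\dot\sigma=bv$. Two
consecutive intervals multiply $\sigma$ by
$(1+b/\omega)(1-b/\omega)=1-b^2/\omega^2$. For large $\omega$ this is a
contraction, whatever the sign of $b\neq0$. In a network, the relevant $b$ is a
ratio of principal minors determined by the channels that are currently faster.
Its sign can change whenever one channel overtakes another, and \eqref{protocol}
does not need to know it.

Our main results are the following.

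\begin{theorem}\label{thm-main}
Consider the MAS \eqref{agent}, \eqref{zeta} under Assumption \ref{ass}, with any
$N$ and any $\delta>0$.
\begin{enumerate}
\item Let $L$ be admissible. For all pairwise distinct labels, and all
$(G_1,\ldots,G_N)$ outside a Lebesgue null set depending only on $L$, the
protocol \eqref{protocol}, \eqref{input} solves Problem \ref{prob} on $L$. Along
each trajectory, every level changes finitely many times. If $q=1$, any nonzero
$G_i$ can be used.
\item Let $L$ not be admissible. Then there are a set $S$ and constant inputs for
the other agents such that, with zero initial states and no disturbances, no
choice of inputs lets $S$ achieve $\delta$-level coherence.
\end{enumerate}
In particular, Problem \ref{prob} is solvable on $L$ if and only if $L$ is
admissible. If all private parameters are drawn independently from distributions
with densities, the protocol solves it on each admissible $L$ with probability
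one.
\end{theorem}

\begin{theorem}\label{thm-generic}
For every directed graph $\mathcal G$ and every $q$, there is a polynomial $\chi$
in the entries of the edge weights with the following properties.
\begin{enumerate}
\item $\chi\neq0$ whenever all edge weights are positive multiples of $I_q$.
Hence $\chi\neq0$ on an open set of full measure.
\item If $\chi\neq0$, the Laplacian $L$ is admissible.
\item If $\chi\neq0$ and $\mathcal G$ has a directed spanning tree, there is a
constant $K_L$, depending only on $L$, such that
$\max_{i,j}\|y_i-y_j\|\leq K_L\max_i\|\zeta_i\|$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose the input of agent $i$ is multiplied by $\Gamma_i\otimes I_m$, with
$\Gamma_i$ constant, invertible and unknown. This only replaces $G_i$ by
$\Gamma_iG_i$. Theorem \ref{thm-main} therefore also covers unknown control
directions and misaligned actuator frames, with a null set that then depends on
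the $\Gamma_i$ as well.
\end{remark}

\begin{remark}\label{rem-limits}
The schedule $\omega(k)$ is chosen to keep the proof short, and it grows far too
quickly for implementation. Unlike the protocols of \cite{source,sequel}, ours is
of sampled-data type and needs labels. Section \ref{sec-ex} shows that, on the
class of admissible networks, some symmetry breaking and inputs exponential in
$N$ are unavoidable. Finally, the necessity of \eqref{rank} refers to arbitrary
participation. We do not claim it when all agents are known to participate.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm-main}]
For the first part, take $G_1,\ldots,G_N$ outside the null set of Lemma
\ref{lem-mix} in the appendix. Lemma \ref{lem-red} below shows that the channels
of $S$ satisfy the hypotheses of Lemma \ref{lem-stop}. Hence all levels are
eventually constant, and $|\sigma_c(t)|\leq d$ for all $c$ and all large $t$.
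Lemma \ref{lem-red} then gives $\delta$-level coherence. Since the $\sigma_c$ are
bounded and the $\omega_c$ take finitely many values, the inputs \eqref{input}
are bounded.

For the second part, there are $S$ and $z$ with $z\T L_{SS}=0$ and
$z\T L_{S*}\neq0$. Thus $z\T L_{S\{j\}}a=1$ for some $j\notin S$ and $a\in\R^q$.
Fix a nonzero $v_0\in\R^r$ and let $\bar y=C\bar x$, where
$\dot{\bar x}=A\bar x+BQ(0)v_0$ and $\bar x(0)=0$. Let
$u_j=\lambda\,a\otimes Q(0)v_0$, and let the remaining agents outside $S$ apply
zero input. Whatever the agents in $S$ do, their stacked measurements satisfy
\[
(z\T\otimes I_p)\zeta_S=\lambda\bar y .
\]
Since $\lambda$ can be taken arbitrarily large, it suffices to show that $\bar y$
does not tend to zero. By \eqref{poly}, $\xi=\bar x-X(0)v_0$ satisfies
$\dot\xi=A\xi+\tilde Bv_0$ and $C\xi=\bar y$. Therefore
\[
\xi=\Pi\xi+\tilde BF\bar y,\qquad
\tfrac{\mathrm d}{\mathrm dt}\Pi\xi=\Pi A\,\Pi\xi+\Pi A\tilde BF\bar y .
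\]
If $\bar y\to0$, then \eqref{zerodyn} gives $\xi\to0$. But then
$\dot\xi\to\tilde Bv_0\neq0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-generic}]
Call a set of nodes \emph{grounded} if it does not contain an entire basic
bi-component. Let $\chi$ be the product of $\det L_{SS}$ over all grounded $S$.

For the first claim it suffices to take $q=1$. Suppose the weights are positive,
$S$ is grounded, and $L_{SS}z=0$ with $z\neq0$. Extend $z$ by zero outside $S$.
We may assume that its maximum is positive. A node $i$ attaining the maximum lies
in $S$ and satisfies $\sum_jW_{ij}(z_i-z_j)=0$, so all its in-neighbors attain
the maximum too. The set of these nodes therefore contains a basic bi-component,
a contradiction.

Now let $\chi\neq0$, and let $S$ contain exactly $b$ basic bi-components. For
each such component $\mathcal B$, the rows $L_{\mathcal B*}$ vanish outside
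$L_{\mathcal{BB}}$, and $L_{\mathcal{BB}}(\mathbf 1\otimes I_q)=0$. Hence
$\rank L_{S*}\leq q(|S|-b)$. Removing one node from each of these components
leaves a grounded set, so $\rank L_{SS}\geq q(|S|-b)$. This proves \eqref{rank}.

With a spanning tree, we get $\rank L=q(N-1)$. Thus
$\ker L=\im(\mathbf 1\otimes I_q)$, which gives the last claim.
\end{proof}

From now on, $\sigma$ and $v$ denote the stacked channel signals of the agents in
$S$, $\nu$ is the number of these channels, and
\[
R(t)=1+\max_{0\leq s\leq t}|\sigma(s)| .
\]

\begin{lemma}\label{lem-red}
Let $L$ be admissible, and let $G=\diag(G_1,\ldots,G_N)$ be invertible and such
that $LG$ has the pivot property. Then $M=(L_{SS}G_{SS})\otimes I_r$ has the
pivot property. Along each trajectory of Problem \ref{prob} there is a constant
$K_0$ such that
\begin{equation}\label{core}
\sigma(t)\in\im M,\qquad \dot\sigma=Mv+g,\qquad |g(t)|\leq K_0R(t).
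\end{equation}
If, in addition, $|\sigma(t)|\leq d$ for all large $t$, then $S$ achieves
$\delta$-level coherence.
\end{lemma}

\begin{proof}
The matrix $L_{SS}G_{SS}$ is a principal submatrix of $LG$. Rows that are
independent in it are independent in $LG$, so it has the pivot property. Up to a
simultaneous permutation of rows and columns, $M$ is a direct sum of $r$ copies
of it, and so $M$ has the property as well.

Define $\tilde x_j=x_j-(G_j\otimes X(\frac{\mathrm d}{\mathrm dt}))v_j$ for
$j\in S$ and $\tilde x_j=x_j$ otherwise. Put $\xi=(L_{S*}\otimes I_n)\tilde x$.
From \eqref{poly} we obtain
\begin{equation}\label{xi}
\dot\xi=(I\otimes A)\xi+(I\otimes\tilde B)Mv+\bar w,\qquad
\zeta_S=(I\otimes C)\xi,\qquad \sigma=(I\otimes FC)\xi .
\end{equation}
Here $\bar w$ collects the disturbances and the inputs of the agents outside $S$.
It is bounded, with values in the image of $I\otimes(E\ \ B)$. We have
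$\sigma=(L_{S*}\otimes I_r)(I\otimes FC)\tilde x$, and \eqref{rank} gives
$\im L_{S*}=\im(L_{SS}G_{SS})$. Hence $\sigma\in\im M$.

With $\eta=(I\otimes\Pi)\xi$ we have $\xi=(I\otimes\tilde B)\sigma+\eta$. Since
$\Pi\tilde B=0$,
\begin{equation}\label{eta}
\dot\eta=(I\otimes\Pi A)\eta+(I\otimes\Pi A\tilde B)\sigma+(I\otimes\Pi)\bar w .
\end{equation}
This equation evolves in $\im(I\otimes\Pi)$, where it is exponentially stable.
Thus $\|\xi(t)\|$ is at most a constant times $R(t)$. Multiplying the first
equation of \eqref{xi} by $I\otimes FC$ gives \eqref{core}, with
$g=(I\otimes FC)[(I\otimes A)\xi+\bar w]$.

Finally, $\zeta_i=(I_q\otimes C\tilde B)\sigma_i+(I_q\otimes C)\eta_i$. By
\eqref{zerodyn}, either the last term of \eqref{eta} vanishes or
$(I_q\otimes C)\eta_i=0$. In both cases, if $|\sigma(t)|\leq d$ for large $t$,
then $\limsup_{t\to\infty}\|\zeta_i(t)\|\leq\kappa\sqrt{qr}\,d<\delta$.
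\end{proof}

It remains to show that the levels stop growing. We first consider an interval on
which they are constant and well separated. It is essential that the constant $K$
below depends neither on the levels nor on their order.

\begin{lemma}\label{lem-frozen}
Let $M$ have the pivot property and let $K_1>0$. There are constants $K$ and
$\omega_*$, depending only on $M$ and $K_1$, for which the following holds.

Let $U$ be a nonempty set of channels that run \eqref{protocol} at constant
levels on $[t_0,t_1)$. Assume that
$\underline\omega=\min_{c\in U}\omega_c\geq\omega_*$, and that for any two
channels in $U$ the larger $\omega_c$ is at least the sixth power of the smaller.
Write $R=R(t_1)$, and assume that on $[t_0,t_1]$
\[
\sigma\in\im M,\qquad\dot\sigma=M_{*U}v_U+g,\qquad|g|\leq K_1R .
\]
Then, with $\eps=\underline\omega^{-1/2}$,
\begin{align}
|\sigma_U(t)|&\leq K\big(|\sigma_U(t_0)|+\eps R\big)
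&&\text{for }t_0\leq t\leq t_1,\label{overshoot}\\
|\sigma_U(t)|&\leq K\eps R&&\text{for }t_0+\eps\leq t\leq t_1.\label{settle}
\end{align}
\end{lemma}

\begin{proof}
All times are restricted to $[t_0,t_1]$. The letter $K$ denotes constants that
may change from line to line. There are finitely many sets $U$ and orderings of
$U$, so constants that depend on these can be chosen to depend only on $M$ and
$K_1$. We take $\omega_*\geq2$.

Number the channels in $U$ as $1,2,\ldots$ so that $\omega_j\geq\omega_{j+1}^6$.
Put $Z=|\sigma_U(t_0)|$, $\eps_j=\omega_j^{-1/2}$ and $\eps_0=0$. Then
\begin{equation}\label{scales}
\eps_{j-1}\leq h_j\leq\eps_j,\qquad |v_j|\leq2\omega_j^2R .
\end{equation}
Call channel $j$ \emph{dependent} if row $j$ of $M$ lies in the span of rows
$1,\ldots,j-1$, and \emph{pivotal} otherwise. We prove by induction on $j$ that
\begin{equation}\label{ind1}
|\sigma_j(t)|\leq K(Z+\eps_jR)\quad(t\geq t_0),\qquad
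|\sigma_j(t)|\leq K\eps_jR\quad(t\geq t_0+\eps_j),
\end{equation}
and that, if $j$ is dependent,
\begin{equation}\label{ind2}
|v_j(t)|\leq KR\quad(t\geq t_0+2h_j).
\end{equation}
Since $\eps_j\leq\eps$, the lemma follows from \eqref{ind1}. Let $J$ be the set
of pivotal channels smaller than $j$. The rows indexed by $J$ form a basis of the
span of rows $1,\ldots,j-1$. If $J$ is empty, the terms containing it are absent.

\emph{Dependent channel.} Since $\sigma\in\im M$, the signal $\sigma_j$ is a
fixed linear combination of the entries of $\sigma_J$. So \eqref{ind1} holds,
even with $\eps_{j-1}$ in place of $\eps_j$. For $t\geq t_0+2h_j$, the sample
used in $v_j(t)$ was taken after $t_0+h_j\geq t_0+\eps_{j-1}$. Hence
$|v_j(t)|\leq K\omega_j^2\eps_{j-1}R\leq KR$, which is \eqref{ind2}.

\emph{Pivotal channel.} Write $\omega=\omega_j$, $h=h_j$ and $J'=J\cup\{j\}$. By
the pivot property, $M_{JJ}$ and $M_{J'J'}$ are invertible. Define
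\[
e=\sigma_j-M_{jJ}M_{JJ}^{-1}\sigma_J .
\]
The signals $v_J$ cancel in its derivative, and we get
\begin{equation}\label{e}
\dot e=bv_j+f,\qquad b=\frac{\det M_{J'J'}}{\det M_{JJ}}\neq0 .
\end{equation}
Here $f$ is a fixed linear combination of the entries of $g$, of the $v_a$ with
$a>j$, and of the $v_a$ with $a<j$ dependent. Only finitely many values of $b$
are possible, and we take $\omega_*\geq|b|$ for all of them.

For $a>j$, \eqref{scales} gives $|v_a|\leq2\omega^{1/3}R$. For dependent $a<j$,
the bound \eqref{ind2} holds from time $t_0+2h_a\leq t_0+h$ on, and the integral
of $|v_a|$ up to $t_0+2h_a$ is at most $4R/\omega_a\leq4R/\omega$. Using also
\eqref{ind1} for the channels in $J$, we obtain
\begin{align}
|f(t)|\leq K\omega^{1/3}R,\quad|\sigma_j(t)-e(t)|&\leq KhR
&&\text{for }t\geq t_0+h,\label{errors}\\
|e(t)-e(t')|&\leq KR/\omega&&\text{for }|t-t'|\leq3h.\label{variation}
\end{align}

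A round contains an even number of sampling intervals, so the signs in
\eqref{protocol} keep alternating from one round to the next. Let $s\geq t_0+h$
be a sampling time of channel $j$ with positive sign and with $s+2h\leq t_1$. Put
$\beta=b/\omega$, so that $0<|\beta|\leq1$. Integrating \eqref{e} and using
\eqref{errors} gives
\[
e(s+h)=(1+\beta)e(s)+r_1,\qquad e(s+2h)=(1-\beta)e(s+h)+r_2,
\]
with $|r_1|,|r_2|\leq K\omega^{-8/3}R$. Consequently,
\begin{equation}\label{contract}
|e(s+2h)|\leq(1-\beta^2)|e(s)|+K\omega^{-8/3}R .
\end{equation}
Iterating \eqref{contract} $\mu$ times gives the factor
$(1-\beta^2)^\mu\leq\exp(-b^2\omega\mu h)$ and an additive term of at most
$K\omega^{-8/3}R/\beta^2\leq K\eps_jR$.

If $t>t_0+3h$, the iteration can be started in $[t_0+h,t_0+3h]$ and continued to
within $2h$ of $t$. We use \eqref{variation} on the two remaining pieces, or on
all of $[t_0,t]$ if $t\leq t_0+3h$. This yields, for every $t$,
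\begin{equation}\label{decay}
|e(t)|\leq\exp\!\big(-\tfrac12b^2\omega\max\{0,\,t-t_0-5h\}\big)\,|e(t_0)|
+K\eps_jR .
\end{equation}
We have $|e(t_0)|\leq KZ\leq KR$. For $t\geq t_0+\eps_j$, the exponential factor
is at most $\exp(-\frac12b^2(\omega^{1/2}-5))\leq K\eps_j$. Since
$|\sigma_j|\leq|e|+K|\sigma_J|$, both inequalities in \eqref{ind1} follow from
\eqref{decay} and the induction hypothesis.
\end{proof}

A change of level can reorder the channels and start a new transient. The next
lemma shows that these transients cannot sustain the adaptation.

\begin{lemma}\label{lem-stop}
Suppose that $\nu$ channels with pairwise distinct labels run Step 4, that $M$
has the pivot property, and that \eqref{core} holds. Then every level changes
finitely many times, and $|\sigma(t)|\leq d$ for all large $t$.
\end{lemma}

\begin{proof}
Let $U$ be the set of channels whose level tends to infinity. By the adaptation
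rule,
\begin{equation}\label{stopped}
|\sigma_c(t)|\leq d\qquad\text{for }c\notin U\text{ and all large }t .
\end{equation}
It therefore suffices to show that $U$ is empty. Suppose it is not.

For $c\notin U$, the number $\omega_c$ is bounded, so $|v_c(t)|$ is at most a
constant times $R(t)$. After moving these signals into $g$, we have
$\dot\sigma=M_{*U}v_U+g$ with $|g(t)|\leq K_1R(t)$ for some $K_1$.

Each $k_c$ stays in $\theta_c+\mathbb Z$. Hence any two levels always differ by
at least a fixed $\vartheta>0$. The function $\omega$ is nondecreasing, and
$\log\omega(k+\vartheta)/\log\omega(k)\to\infty$ as $k\to\infty$. So, from some
time on, the channels in $U$ satisfy the size and separation requirements of
Lemma \ref{lem-frozen}. Define
\[
\eps(t)=\Big(\min_{c\in U}\omega_c(t-1)\Big)^{-1/2},
\]
which tends to zero. Take $t$ so large that these requirements hold on $[t-1,t]$
and $\eps(t)\leq1/(\nu+1)$.

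Each level changes at most once in $(t-1,t)$. The changes divide $[t-1,t]$ into
at most $\nu+1$ intervals with constant levels, and one of these has length at
least $\eps(t)$. At its right end, \eqref{settle} gives
$|\sigma_U|\leq K\eps(t)R(t)$. Applying \eqref{overshoot} on each of the at most
$\nu$ later intervals, we obtain
\begin{equation}\label{small}
|\sigma_U(t)|\leq K'\eps(t)R(t),
\end{equation}
where $K'$ does not depend on $t$.

By \eqref{stopped} and \eqref{small}, there is a $T$ such that
$|\sigma(t)|\leq d+\frac12R(t)$ for $t\geq T$. Since $R$ is nondecreasing, this
gives
\[
R(t)\leq\max\{R(T),\,1+d+\tfrac12R(t)\}\qquad(t\geq T),
\]
so $R$ is bounded. Now \eqref{small} implies $\sigma_U(t)\to0$. The levels in $U$
then stop increasing, which contradicts the definition of $U$.
\end{proof}

\begin{remark}
Lemma \ref{lem-stop} also applies to $\dot\sigma=A_1\sigma+Mv+w$, with $A_1$ and
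$M$ unknown and $w$ bounded. It gives decentralized adaptive stabilization to the
prescribed accuracy $d$ whenever the principal minors of $M$ are nonzero. This
holds for almost every $M$. In comparison, \cite{sun} obtains convergence to zero
for $w=0$ when $M$ is an H-matrix with positive diagonal.
\end{remark}

\section{Examples}\label{sec-ex}

The examples in this section are exact computations with $q=1$. Except in the
first one, the agents are integrators $\dot x_i=u_i+w_i$ with $y_i=x_i$.

\subsection{Triple integrators with position coupling}

The agents simulated in \cite{source} are triple integrators with full-state
coupling. Suppose that only the first state is coupled and that $E=I_3$. Then
Assumption \ref{ass}(b) holds, and Step 1 is satisfied by
\[
F=1,\qquad Q(s)=(s+1)^2,\qquad
\tilde B=\begin{pmatrix}1&2&1\end{pmatrix}\T,\qquad
X(s)=\begin{pmatrix}0&1&s+2\end{pmatrix}\T .
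\]
On $\im\Pi$, the matrix $\Pi A$ has the double eigenvalue $-1$, and $\kappa=1$.
Each agent runs one channel with $\sigma_i=\zeta_i$ and $d<\delta$, and applies
$u_i=\ddot v_i+2\dot v_i+v_i$. With distinct labels, this protocol works on every
admissible network.

\subsection{Failure of positive gains}\label{ex-positive}

The weights $W_{12}=W_{21}=2$ and $W_{13}=W_{23}=-1$ give the admissible
Laplacian
\[
L=\begin{pmatrix}1&-2&1\\-2&1&1\\0&0&0\end{pmatrix},
\]
with eigenvalues $3$, $0$ and $-1$. Let $w=0$ and $u_i=-\rho_i(t)\zeta_i$, with
any locally bounded gains $\rho_i\geq0$. Then
$\dot\zeta_1=-\rho_1\zeta_1+2\rho_2\zeta_2$ and
$\dot\zeta_2=2\rho_1\zeta_1-\rho_2\zeta_2$. The positive quadrant is invariant,
and $\zeta_1+\zeta_2$ is nondecreasing in it. Starting from
$\zeta_1,\zeta_2>\delta$, no adaptation of such gains achieves coherence.

\subsection{Need for symmetry breaking}

For $N=2$, the weights $W_{12}=1$ and $W_{21}=-1$ give an admissible Laplacian
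with $\zeta_1=\zeta_2=x_1-x_2$. If both agents run the same deterministic rule
from the same time and protocol state, then $u_1=u_2$. Thus
$\dot\zeta_1=w_1-w_2$, and coherence fails for $w_1=1$, $w_2=0$.

\subsection{Exceptional weights}

Let agents 1 and 2 have no neighbors, and let $W_{31}=1$ and $W_{32}=-1$. Then
$\zeta_3=x_2-x_1$, which agent 3 cannot influence. The inputs $u_1$ and $u_2$
cannot depend on $w_2$, so at least one of $w_2=0$ and $w_2=1$ makes $\zeta_3$
unbounded. Hence ``almost all weights'' cannot be replaced by ``all weights'',
even when every agent participates.

\subsection{Size of the inputs}

Let agents 1 and 2 have no neighbors, and let $W_{i,i-1}=2$ and $W_{i1}=-1$ for
$i\geq3$. Then $\zeta_i=x_i-2x_{i-1}+x_1$. The Laplacian is lower triangular with
diagonal entry one in each nonzero row, and so it is admissible. Take
$S=\{3,\ldots,N\}$, $w=0$, $u_1=0$ and $u_2=1$. If the $\zeta_i$ are bounded,
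then $x_N(t)-2^{N-2}t$ is bounded. Every successful protocol therefore has
$\limsup_{t\to\infty}|u_N(t)|\geq2^{N-2}$.

\section{Conclusion}

For agents satisfying Assumption \ref{ass}, $\delta$-level coherent
synchronization under arbitrary participation is possible exactly on the networks
satisfying the rank condition \eqref{rank}. One scale-free noncollaborative
protocol achieves it, with probability one, on each of them. Nonnegative weights
are a special case of a condition that holds for almost all weights on every
graph. Two questions are not settled here: 1.~whether the final gains can be kept
within a single exponential in $N$ on well-conditioned networks; 2.~which
accuracy remains achievable on these networks when the measurements are noisy.

\section*{Appendix}

The first lemma justifies Step 1. Its second case uses the strongly reachable
subspace of geometric control theory \cite{tsh}.

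\begin{lemma}\label{lem-agent}
Under Assumption \ref{ass}, there are $r\geq1$, $\tilde B$, $F$, $Q$ and $X$,
computed from $(A,B,C)$, that satisfy \eqref{poly} and \eqref{zerodyn}.
\end{lemma}

\begin{proof}
\emph{Case (a).} Choose a constant $Q$ such that the columns of $\tilde B=BQ$
form a basis of $\im B$, and let $X=0$. Let $P>0$ solve
$A\T P+PA-PBB\T P+I=0$, and set $F=(\tilde B\T P\tilde B)^{-1}\tilde B\T P$. Then
\eqref{poly} holds, $\Pi B=0$ and $\Pi E=0$. For $\eta\in\im\Pi=\ker B\T P$ we
have
\[
2\eta\T P\,\Pi A\eta=2\eta\T PA\eta=-\|\eta\|^2 ,
\]
so $\Pi A$ is Hurwitz on $\im\Pi$.

\emph{Case (b).} Define $\mathcal T_0=\{0\}$ and
$\mathcal T_{k+1}=\im B+A(\mathcal T_k\cap\ker C)$. These subspaces increase and
become constant. Their limit $\mathcal T$ contains $\im B$ and $A\mathcal X_2$,
where $\mathcal X_2=\mathcal T\cap\ker C$.

For each $b\in\mathcal T_k$ there are polynomial vectors $u(s)$ and $x(s)$ with
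\begin{equation}\label{column}
Bu(s)=(sI-A)x(s)+b,\qquad Cx(s)=0 .
\end{equation}
This is trivial for $k=0$. Let $b=Bu_0+Ab'$ with $b'\in\mathcal T_k\cap\ker C$,
and let $u'$, $x'$ satisfy \eqref{column} for $b'$. Then $u=su'+u_0$ and
$x=sx'+b'$ satisfy it for $b$, which completes the induction.

Write $\mathcal T=\mathcal X_2\oplus\mathcal X_3$. Since $C$ is injective on
$\mathcal X_3$, there is an $H$ such that $A+HC$ vanishes on $\mathcal X_3$. Then
$\mathcal T$ is invariant under $A+HC$. Replacing $A$ by $A+HC$ does not change
the rank in \eqref{rosenbrock}, so $C(sI-A-HC)^{-1}B$ is onto for large real $s$.
Its image lies in $C\mathcal T$. Hence $C$ maps $\mathcal X_3$ bijectively onto
$\R^p$.

Write $\ker C=\mathcal X_1\oplus\mathcal X_2$. In a suitable basis of
$\R^n=\mathcal X_1\oplus\mathcal X_2\oplus\mathcal X_3$, where some blocks may be
empty,
\[
A=\begin{pmatrix}A_{11}&0&A_{13}\\A_{21}&A_{22}&A_{23}\\
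A_{31}&A_{32}&A_{33}\end{pmatrix},\qquad
B=\begin{pmatrix}0\\B_2\\B_3\end{pmatrix},\qquad
C=\begin{pmatrix}0&0&I\end{pmatrix}.
\]
If a nonzero row vector $z$ satisfies $zA_{11}=\lambda z$, then
$(z,0,0,zA_{13})$ annihilates the matrix in \eqref{rosenbrock} at $s=\lambda$. So
$A_{11}$ is Hurwitz. If a nonzero column vector $z$ satisfies $A_{22}z=\lambda z$
and $A_{32}z=0$, then $(0,z,0)$ is an eigenvector of $A$ in $\ker C$. So
$(A_{32},A_{22})$ is detectable, and $A_{22}-H_2A_{32}$ is Hurwitz for some
$H_2$.

Take $r=p$, $F=I$ and $\tilde B=\begin{pmatrix}0&H_2\T&I\end{pmatrix}\T$. The
columns of $\tilde B$ lie in $\mathcal T$, so \eqref{column} provides $Q$ and
$X$. We have $C\tilde B=I$ and $C\Pi=0$. On $\im\Pi=\ker C$, the map $\Pi A$ has
the Hurwitz matrix
\[
\begin{pmatrix}A_{11}&0\\A_{21}-H_2A_{31}&A_{22}-H_2A_{32}\end{pmatrix}.
\qedhere
\]
\end{proof}

The second lemma passes from blocks to scalar channels. We use Rado's theorem
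\cite{rado}. Given a finite family $(\mathcal V_\alpha)_{\alpha\in J}$ of finite
sets of vectors, one can select linearly independent vectors, one from each set,
if and only if $\bigcup_{\alpha\in J'}\mathcal V_\alpha$ spans a space of
dimension at least $|J'|$ for every $J'\subset J$.

\begin{lemma}\label{lem-mix}
Let $L$ be admissible. For all $(G_1,\ldots,G_N)$ outside a Lebesgue null set,
$G=\diag(G_1,\ldots,G_N)$ is invertible and $LG$ has the pivot property. If
$q=1$, this holds whenever all $G_i$ are nonzero.
\end{lemma}

\begin{proof}
For invertible $G$, the matrices $L$ and $LG$ have the same independent sets of
rows. Let $J$ be such a set of scalar indices. If $q=1$, then \eqref{rank} gives
$\det L_{JJ}\neq0$, and so $\det(LG)_{JJ}=\det L_{JJ}\prod_{j\in J}G_j\neq0$.

For general $q$ and $\alpha\in J$, let $\mathcal V_\alpha$ consist of the $q$
columns of $L_{J*}$ that belong to the agent owning the index $\alpha$. Let
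$J'\subset J$ be nonempty, and let $S$ be the set of agents owning an index in
$J'$. The rows indexed by $J'$ are independent in $L_{S*}$. They remain
independent in $L_{SS}$, because the two matrices have the same left kernel.
Therefore $\bigcup_{\alpha\in J'}\mathcal V_\alpha$ spans a space of dimension at
least $|J'|$.

By Rado's theorem we can select independent columns, one from each
$\mathcal V_\alpha$. Let column $\alpha$ of $G$ be the unit vector that picks the
column selected from $\mathcal V_\alpha$, and let the other columns be zero. This
$G$ is block diagonal and satisfies $\det(LG)_{JJ}\neq0$. Hence $\det(LG)_{JJ}$
is a nonzero polynomial in the entries of $G_1,\ldots,G_N$. The zero sets of
these finitely many polynomials, together with that of $\det G$, form the
required null set.
\end{proof}

\end{document}
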